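# RELAXATION ON HARMONIC SURFACES: LOCATING A SOURCE AT A GEOMETRIC RATE WITH COST POLYNOMIAL IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb R^p$ is harmonic outside an unknown closed set and can be evaluated at points of our choice. We construct a deterministic pattern search that locates a point near this set. For the Newtonian potential ($p\ge3$) of any signed measure in the unit ball with total charge $1$ and variation at most $2$, it comes within $\varepsilon$ of the support using $O(p^5\ln(p/\varepsilon))$ values. The bound does not depend on the number of charges or on the degeneracy of the saddle points. Every deterministic algorithm for this class needs at least $p\,(\ln(1/\varepsilon)/\ln(100p^3)-2)$ values. A second algorithm treats known uniformly elliptic operators on $\mathbb R^p$ with bounded Lipschitz coefficients and no zero-order term, for solutions that are small outside the unit ball compared with their value at the initial point. For fixed bounds on the coefficients, its cost is polynomial in $p$, and logarithmic in $1/\varepsilon$ and in a relative $C^{2,1/2}$ bound for the solution away from the sources.

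**1.** This note concerns surfaces of high dimension on which a search is obstructed only by saddle points and plateaus. We ask whether such surfaces admit a universal algorithm that converges geometrically, with a ratio that is independent of the saddle points and deteriorates only polynomially with the dimension.

Let $p\ge2$, let $K\subset\mathbb R^p$ be a nonempty closed set (the *sources*), and put $d(x)=\operatorname{dist}(x,K)$. Denote by $H$ the class of real functions $\Phi$ on $\mathbb R^p$ that have, for some such $K$, the following properties:

- 1°. $\Phi$ is harmonic outside $K$.
- 2°. For every $\varepsilon>0$ the number $M(\varepsilon)=\sup\{|\Phi(x)|:d(x)\ge\varepsilon\}$ is finite.

The values of $\Phi$ on $K$ are arbitrary. The set $K$ is unknown, and the task is to find a point close to it from values of $\Phi$.

The main example is the potential

$$\Phi(x)=\int|x-y|^{2-p}\,d\mu(y),\qquad p\ge3,\quad K=\operatorname{supp}\mu .\tag{1}$$

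For finitely many positive charges, $K$ is the set of wells of the surface $-\Phi$, and all its stationary points are saddles. These may be arbitrarily numerous and arbitrarily degenerate. We write $\mathcal C_p$ for the class of potentials (1) of signed measures in the unit ball with total charge $1$ and total variation at most $2$.

The algorithm $\mathfrak A_1$ below applies to the class $H$, starting from any nonzero difference of a specified form. On $\mathcal C_p$ it reaches accuracy $\varepsilon$ with $O(p^5\ln(p/\varepsilon))$ values. Together with the lower bound of Sec. 9, this shows that the number of values needed on $\mathcal C_p$ per digit of accuracy lies, as $\varepsilon\to0$, between $cp/\ln p$ and $Cp^5$. The algorithm $\mathfrak A_2$ shows that the phenomenon does not depend on analyticity. Under the conditions of Sec. 5, it persists for elliptic equations with Lipschitz coefficients.

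**2.** Glazman $^{(1)}$ constructed descent algorithms that converge to a local minimum from every initial point at a geometric rate, without estimating the ratio. For general functionals he needed finitely many stationary points and a nondegeneracy condition. For the planar surface $|P(z)|^2$, where $P$ is a polynomial with simple roots, he could allow degenerate saddles. That surface is governed by the Laplace equation: $\ln|P|$ and $\operatorname{Re}(P'/P)$ are harmonic away from the roots, and the latter belongs to $H$. This suggests the question of Sec. 1.

For general smooth functions no uniform geometric rate exists. Even in the plane, finding an approximately stationary point takes a power of $1/\varepsilon$ evaluations $^{(2,3)}$. The fast rates of second-order methods depend on quantitative nondegeneracy $^{(4)}$, and saddles of higher order lead to NP-hard problems $^{(5)}$.

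Polynomials given by an evaluation procedure are treated in $^{(6,7)}$ by methods specific to one variable. The methods of inverse potential theory $^{(8-10)}$ recover finitely many point sources from boundary data in two or three dimensions, with work that grows with the number of sources. We ask for only one source, but may place the measurements anywhere. In high dimension, field lines have been followed to positive charges lying on a known hyperplane $^{(11)}$. We know of no earlier bound that is at once independent of the number of sources, logarithmic in $1/\varepsilon$ and polynomial in $p$. Subdivision does not give one. A cube has $2^p$ subcubes, and none of them can be excluded by finitely many values, since a small bump may be added between the points examined.

Our tools come from regularity theory. Lemma 1 is a discrete reflection argument, of the kind used by Brandt $^{(12)}$ to derive interior estimates from the maximum principle and known in probability as coupling by reflection $^{(13)}$. Section 8 uses Schauder's freezing of coefficients $^{(14)}$ and the identity behind Marchaud's inequality. We arrange these arguments so that every average has only $O(p)$ terms, and then follow the best term, as in the method of conditional expectations.

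**3.** The algorithms are not monotone in $\Phi$. They move a finite configuration of points, called a *probe*, so as to increase a normalized difference of $\Phi$ on it, called its *score*. There are two kinds of probes.

Put $\delta_v\Phi(x)=\Phi(x+v)-\Phi(x-v)$. A *box* of order $m$ is a collection $B=(x;v_1,\dots,v_m)$. Its half-edges $v_j$ are nonzero vectors, possibly parallel, numbered so that their lengths satisfy $t_1\le\dots\le t_m$. Its vertices are $x\pm v_1\pm\dots\pm v_m$, and its value is

$$[B]=\delta_{v_1}\cdots\delta_{v_m}\Phi(x).$$

A box of order $0$ is a point $x$, with value $\Phi(x)$.

A *cross* is a collection $X=(x;F,g)$, where $F$ is a matrix with columns $f_1,\dots,f_p$ (the arms) and $g$ is a vector. It has $2p+1$ ends $x\pm f_i$, $x+g$, and its value is

$$[X]=\sum_{\text{ends }y}\bigl(\Phi(y)-\Phi(x)\bigr).$$

The *half* of $X$ is the cross $(x;F/2,g/4)$.

Suppose that $f_1=v_1/N$, where $N\ge2$. The $2p+1$ *neighbours* of $B$ with respect to $(F,g)$ are obtained either by replacing $v_1$ with $v_1\pm f_1$, or by moving the centre to $x\pm f_i$ ($i\ge2$) or to $x+g$.

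Each probe has a *marked point*. For a cross, it is the point with the largest $|\Phi|$ among the centre and the ends. For a box, keep whichever of the two faces $(x\pm v_m;v_1,\dots,v_{m-1})$ has the larger absolute value, and repeat until one vertex remains. Ties are broken by any fixed rule. The marked point after $k$ steps is the approximation $z_k$. Our results concern $d(z_k)$; we do not assert that $z_k$ tends to one particular point of $K$.

**4.** The algorithm $\mathfrak A_1$ uses boxes of order $4$ whose half-edges all lie along one coordinate axis, and crosses with $g=0$ and arms $he_1,\dots,he_p$. Their scores are

$$s(B)=\frac{|[B]|}{(t_1t_2t_3t_4)^{3/4}},\qquad s(X)=\frac{8\,|[X]|}{p\,h^3}.\tag{2}$$

Put $N=40p$. One step is as follows.

- 1) If the current probe is a cross, the candidates are its half and the $p$ boxes $(x;v,v,v,v)$ with $v=he_i/4$.
- 2) If it is a box, put $h=t_1/N$ and number its axis first. The candidates are its neighbours with respect to the coordinate arms of length $h$ and $g=0$, and the $16$ crosses with these arms centred at its vertices.
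- 3) Pass to a candidate with the largest score.

A step uses at most $16(2p+1)\le40p$ values of $\Phi$. It requires no bounds on $\Phi$ and no controlling sequence. The initial probe may be any one with positive score. For example, if $\Phi$ tends to zero at infinity and $\Phi(x_0)\ne0$, any sufficiently large cross centred at $x_0$ will do.

**Theorem 1.** *Let $\Phi\in H$, and let $\mathfrak A_1$ start from a probe with score $s_0>0$. Let $\varepsilon>0$, and let $M>0$ be an upper bound for $M(\varepsilon)$. Then $d(z_k)<10\varepsilon$ for all*

$$k>10^5p^3\ln\frac{2^{12}p^4M}{s_0\,\varepsilon^3}.$$

**Corollary.** *Let $p\ge3$. There is an initial cross, depending only on $p$, such that for every $\Phi\in\mathcal C_p$ and $0<\varepsilon\le1$ the algorithm $\mathfrak A_1$ finds a point within $\varepsilon$ of $\operatorname{supp}\mu$ using at most $Cp^5\ln(p/\varepsilon)$ values. The constant $C$ is absolute.*

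**5.** Now consider a known operator on $\mathbb R^p$,

$$\mathcal L\Phi=\operatorname{tr}\bigl(A(x)\nabla^2\Phi\bigr)+b(x)\cdot\nabla\Phi ,$$

where $A$ is symmetric and, for some $\Lambda\ge1$,

$$\Lambda^{-1}I\le A\le I,\qquad |b|\le\Lambda,\qquad \|A(x)-A(y)\|+|b(x)-b(y)|\le\Lambda|x-y|.\tag{3}$$

Matrix norms are operator norms. In this section and in Sec. 8, the letters $c,C$ denote positive constants depending only on $\Lambda$. Put

$$N=C_1p^2,\qquad \rho=c_2p^{-2},\qquad h_0=c_3p^{-12}.$$

The constants $C_1,c_2,c_3$ depend only on $\Lambda$ and are chosen in this order in Sec. 8. In particular, we require $N\ge2\Lambda$ and $h_0\le\rho\le1/\Lambda$.

The algorithm $\mathfrak A_2$ uses points, boxes of orders $m=1,2,3$, and the crosses

$$X(x,h,O)=\bigl(x;\ hA(x)^{1/2}O,\ h^2b(x)\bigr),\qquad 0<h\le\rho,\quad O\text{ orthogonal}.$$

Their scores are

$$s(x)=4\cdot40^3\,\frac{|\Phi(x)|}{\psi(x)},\qquad s(B)=20^m|[B]|\prod_{j=1}^m\Bigl(\frac{\rho}{t_j}\Bigr)^{5/6},\qquad s(X)=\frac{|[X]|}{p}\Bigl(\frac\rho h\Bigr)^{5/2}.\tag{4}$$

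Here $\psi(x)=2-\exp\bigl(2\Lambda^2\min(x\cdot e_1-2,\,0)\bigr)$, so that $1\le\psi\le2$. Each step passes to a candidate with the largest score. The candidates are as follows, boxes with a zero half-edge being omitted.

- 1) For a point $x$: the cross $X(x,h_0,I)$ and its ends.
- 2) For a box with $t_1>\rho$: its vertices.
- 3) For a box of order $1$ or $2$ with $t_1\le\rho$: the boxes $(x+v_1;2v_1,v_2,\dots,v_m)$ and $(x+v_1;v_1,v_1,v_2,\dots,v_m)$.
- 4) For a box of order $3$ with $t_1\le\rho$: choose $O$ and $h$ so that $X(x,h,O)=(x;F,g)$ has $f_1=v_1/N$. Then $h\le\Lambda^{1/2}t_1/N\le\rho$. Take the neighbours with respect to $(F,g)$. For every vertex $y$, take also the cross $X(y,h,O)=(y;F',g')$ and the $p+1$ boxes
$$\Bigl(y;\frac{f_i+f_i'}2,\frac{f_i-f_i'}2\Bigr)\quad(1\le i\le p),\qquad\Bigl(y+\frac{g+g'}2;\frac{g-g'}2\Bigr).\tag{5}$$
- 5) For a cross $(x;F,g)$: its half, the $2p$ boxes $(x\pm f_i/4;\,f_i/4,f_i/4,f_i/4)$, and the three boxes $(x+jg/4;\,g/8,g/8)$, $j=1,2,3$.

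A step uses $O(p)$ values of $\Phi$.

**Theorem 2.** *Assume (3). Let $\Phi:\mathbb R^p\to\mathbb R$ be a $C^2$ solution of $\mathcal L\Phi=0$ outside $K$, and let $|\Phi(x)|<\frac12|\Phi(x_0)|$ for $|x|>1$. Let $0<\varepsilon\le1$. Suppose that on every ball contained in $\{d\ge\varepsilon\}$ the quantities $|\Phi|$, $|\nabla\Phi|$, $\|\nabla^2\Phi\|$ and the Hölder constant of $\nabla^2\Phi$ with exponent $1/2$ are at most $M$, where $M>0$. Then $\mathfrak A_2$, started at the point $x_0$, gives $d(z_k)<10\varepsilon$ for all*

$$k>Cp^{25}\ln\frac{CM}{\varepsilon^{5/2}|\Phi(x_0)|},$$

*where $C$ depends only on $\Lambda$.*

No attempt has been made to optimize the powers of $p$.

**6.** Both proofs have two parts. First, every step multiplies the score by a fixed factor greater than one. This part does not use the differential equation, so it remains valid when a probe straddles sources. Second, the equation bounds the score of any probe whose marked point is far from $K$. The first part rests on two lemmas, which hold for an arbitrary function $\Phi$.

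**Lemma 1.** *Let the score of boxes of order $m$ be a constant multiple of $|[B]|\prod t_j^{-\gamma}$, where $\gamma=3/4$ or $5/6$. Let $f_1=v_1/N$, $N\ge2$, and $\kappa=1/(48pN^2)$. Then either some neighbour of $B$ with respect to $(F,g)$ has score at least $(1+\kappa)s(B)$, or some vertex $y$ of $B$ satisfies*

$$|[(y;F,g)]|\ge2^{-m-4}N^{-2}|[B]|.\tag{6}$$

*Proof.* For any function $w$,

$$\delta_{v+f}w(x)+\delta_{v-f}w(x)=\delta_vw(x+f)+\delta_vw(x-f).$$

Thus the two neighbours with half-edge $v_1\pm f_1$ have the same total value as the two translates of $B$ by $\pm f_1$. Summing over all neighbours $B'$, we obtain

$$\sum_{B'}[B']-(2p+1)[B]=\sum_{\text{vertices }y}\pm[(y;F,g)],\tag{7}$$

where the signs are those with which the vertices enter $[B]$.

The binomial coefficients $\binom{\gamma}{2j}$, $j\ge1$, are negative. Hence

$$(1+1/N)^\gamma+(1-1/N)^\gamma\le2-\gamma(1-\gamma)N^{-2}\le2-\tfrac18N^{-2}.$$

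If every neighbour has score less than $(1+\kappa)s(B)$, then

$$\sum_{B'}|[B']|\le(1+\kappa)\bigl(2p+1-\tfrac18N^{-2}\bigr)|[B]|\le\bigl(2p+1-\tfrac1{16}N^{-2}\bigr)|[B]|.$$

The left side of (7) then has absolute value at least $|[B]|/(16N^2)$. The right side has $2^m$ terms, which gives (6). ∎

**Lemma 2.** *If $X'$ is the half of $X=(x;F,g)$, then*

$$[X]=4[X']+\sum_{i=1}^p\delta_{f_i/4}^4\Phi(x)+\sum_{j=1}^3(4-j)\,\delta_{g/8}^2\Phi(x+jg/4).\tag{8}$$

*Proof.* Add the identities

$$T^2-2+T^{-2}=4(T-2+T^{-1})+(T-2+T^{-1})^2,$$

in which $T$ is translation by $f_i/2$, and the identity

$$T^4-1=4(T-1)+(T^2+2T+3)(T-1)^2,$$

in which $T$ is translation by $g/4$. ∎

**7.** *Proof of Theorem 1.* Suppose that the current probe is a cross. By (8) with $g=0$, either its half has absolute value at least $|[X]|/5$, or one of the $p$ candidate boxes has absolute value at least $|[X]|/(5p)$. By (2), the score is multiplied by at least $8/5$ in both cases.

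Suppose that the current probe is a box. By Lemma 1, either a neighbour has score at least $(1+\kappa)s(B)$, with $\kappa=1/(76800p^3)$, or a candidate cross has score at least

$$\frac{8N^3}{p\,t_1^3}\cdot\frac{|[B]|}{256N^2}\ge\frac{N}{32p}\,s(B)=\frac54\,s(B).$$

The score after $k$ steps is therefore at least $s_0\exp(10^{-5}p^{-3}k)$.

Put $S=2^{12}p^4M\varepsilon^{-3}$. Define the *size* $t$ of a probe to be $t_1$ for a box and $h$ for a cross. It remains to show that a probe whose marked point $z$ satisfies $d(z)\ge10\varepsilon$ has score

$$s\le S\min(1,t/\varepsilon)^{1/4}.\tag{9}$$

Write $\|D^lw\|$ for the largest absolute value of an $l$-th derivative of $w$ along unit vectors. If $w$ is harmonic in a ball of radius $r$, then at its centre

$$\|D^lw\|\le(lp/r)^l\sup|w|.\tag{10}$$

This is the gradient estimate applied $l$ times (see $^{(14)}$, §2.7). Consequently $\|D^l\Phi\|\le M(4p/\varepsilon)^l$ for $l\le4$ at all points within $8\varepsilon$ of $z$.

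Let the probe be a box with exactly $l$ half-edges of length at most $\varepsilon$. The marking procedure passes through a face $B'$ with these $l$ half-edges, and $|[B]|\le2^{4-l}|[B']|$. The convex hull of this face lies within $8\varepsilon$ of $z$. Writing $[B']$ as an integral of an $l$-th derivative, we get

$$|[B]|\le16M(4p)^4\prod_{j=1}^4\min(1,t_j/\varepsilon),$$

which implies (9).

Let the probe be a cross. If $h>\varepsilon$, then $|\Phi|\le|\Phi(z)|\le M$ at its centre and ends, so $s\le32M\varepsilon^{-3}\le S$. If $h\le\varepsilon$, the cross lies within $2\varepsilon$ of $z$. Taylor's formula and $\Delta\Phi=0$ give $|[X]|\le ph^4M(4p/\varepsilon)^4/12$, so $s\le Sh/\varepsilon$. This proves (9). ∎

*Proof of the Corollary.* Put $R=10p$, and take the cross with centre $x_0=Re_1$ and $h=10R$. For $|y|\le1$, the ratio $|x_0-y|^{2-p}/R^{2-p}$ differs from $1$ by at most $1/9$. Hence $\Phi(x_0)\ge\frac79R^{2-p}$. At the points $x_0\pm he_i$ we have $|\Phi|\le2(8R)^{2-p}\le\frac14R^{2-p}$. Therefore $|[X]|\ge pR^{2-p}$ and $s_0\ge R^{-p-1}/125$.

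Apply Theorem 1 with $\varepsilon/10$ in place of $\varepsilon$ and with $M=2(\varepsilon/10)^{2-p}$. The logarithm in that theorem is $O(p\ln(p/\varepsilon))$, and each step uses at most $40p$ values. ∎

Exact values are not essential for $\mathfrak A_1$. Let $s_0\le S$ be the computed initial score, put $\tau=\varepsilon(s_0/(2S))^4$, and suppose that the initial size is at least $\tau$. Run the algorithm on a function that differs from $\Phi$ by at most $\eta=s_0(\tau/N)^3/100$. Stop as soon as the size falls below $\tau$ or the score exceeds $2S$.

The growth of the score is unaffected, and the right side of (9) increases by at most $32\eta/t^3$. At the stopping step $t\ge\tau/N$, so this increase is less than $s_0/2$. Either stopping condition is then incompatible with $d(z)\ge10\varepsilon$. Thus a logarithmic number of digits suffices.

**8.** *Proof of Theorem 2.* We show that in each of the five cases some candidate has score at least $(1+cp^{-25})s$, where $s$ is the current score. Case 1 is treated last, because $h_0$ is chosen last.

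*Case 2.* Some vertex satisfies $|\Phi|\ge2^{-m}|[B]|\ge40^{-3}s$. By (4), its score is at least $2s$.

*Case 3.* For any function $w$,

$$2\delta_vw(x)=\delta_{2v}w(x+v)-\delta_v^2w(x+v).$$

Hence either the first candidate has absolute value at least $1.9|[B]|$, or the second has absolute value at least $0.1|[B]|$. The corresponding scores are at least $1.9\cdot2^{-5/6}s>1.06s$ and $2s$.

*Case 5.* If the half of $X$ has absolute value at least $|[X]|/5$, its score is at least $2^{5/2}s/5>1.1s$.

Otherwise, write each fourth difference in (8) as a difference of two third differences. The candidate boxes then enter (8) with total weight at most $2p+6\le5p$, so one of them has absolute value at least $|[X]|/(25p)$. For a box of order $3$ the half-edges are at most $h$. For a box of order $2$ they are at most $\Lambda h^2$, and $\Lambda^2h\rho\le1$. In both cases $\prod(\rho/t_j)\ge(\rho/h)^3$, so the score is at least $16s$.

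*Case 4.* By Lemma 1, either a neighbour has score at least $(1+1/(48pN^2))s$, or (6) holds at a vertex $y$. Assume the latter. Expanding the differences shows that $[(y;F,g)]$ equals $[(y;F',g')]$ plus the sum of the values of the boxes (5). There are therefore two possibilities.

The first is $|[(y;F',g')]|\ge cN^{-2}|[B]|$. Since $h\le Ct_1/N$ and $s\le20^3|[B]|(\rho/t_1)^{5/2}$, this cross has score at least $cN^{1/2}p^{-1}s$. Choose $C_1$ so large that this is at least $2s$.

The second is that one of the boxes (5) has absolute value at least $c\,p^{-1}N^{-2}|[B]|$. We have $|x-y|\le3t_3$ and

$$\|A(x)^{1/2}-A(y)^{1/2}\|\le\tfrac12\Lambda^{1/2}\|A(x)-A(y)\|.$$

Thus (3) gives $|f_i-f_i'|\le Cht_3$ and $|g-g'|\le Ch^2t_3$. The product of the half-edge lengths $t_j'$ of this box is consequently at most $Ch^2t_3\le CN^{-2}t_1t_2t_3$. Its order is $1$ or $2$, and $\rho\le1$, so

$$\prod_j\frac{\rho}{t_j'}\ge\frac{cN^2}{\rho}\prod_{j=1}^3\frac\rho{t_j}.$$

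Its score is at least $c\,p^{-1}N^{-1/3}\rho^{-5/6}s$. The powers of $p$ cancel, and we choose $c_2$ so small that this is at least $2s$.

*Case 1.* By induction, the current score is at least $s(x_0)$. Since $1\le\psi\le2$, this gives $|\Phi(x)|\ge\frac12|\Phi(x_0)|$, and so $|x|\le1$. In the unit ball, (3) gives

$$\mathcal L\psi\le-2\Lambda^3\exp(-6\Lambda^2).$$

By Taylor's formula, if $c_3$ is small, the ends $y$ of $X=X(x,h_0,I)$ satisfy

$$\sum_y\bigl(\psi(y)-\psi(x)\bigr)\le h_0^2\mathcal L\psi(x)+Cph_0^4\le-c_0h_0^2,$$

where $c_0>0$ depends only on $\Lambda$. Put $\kappa_0=c_0h_0^2/(12p)$. If every end has score less than $(1+\kappa_0)s$, then

$$\sum_y|\Phi(y)|\le(1+\kappa_0)\bigl(2p+1-\tfrac12c_0h_0^2\bigr)|\Phi(x)|\le\bigl(2p+1-\tfrac14c_0h_0^2\bigr)|\Phi(x)|.$$

It follows that $|[X]|\ge\frac14c_0h_0^2|\Phi(x)|$, and hence $s(X)\ge c\,p^{-1}\rho^{5/2}h_0^{-1/2}s$. The powers of $p$ cancel again, and we choose $c_3$ so small that this is at least $2s$. Since $\kappa_0$ is of order $p^{-25}$, the growth of the score is proved.

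Now suppose that the marked point $z$ of a probe satisfies $d(z)\ge10\varepsilon$. We claim that its score is at most $CM\varepsilon^{-5/2}$. This is clear for a point.

For a box, pass as in Sec. 7 to the face $B'$ formed by the $l$ half-edges of length at most $\varepsilon$. If $l\le2$, then $|[B']|\le2^lM\prod_{j\le l}t_j$. If $l=3$, then

$$|[B']|\le8Mt_1t_2t_3^{1/2}\le8M(t_1t_2t_3)^{5/6}.$$

In all cases $|[B]|\le8M\prod_{j\le l}t_j^{5/6}$. The other half-edges exceed $\varepsilon$, and the claim follows from (4).

For a cross with $h>\varepsilon$, the choice of the marked point gives $|[X]|\le(4p+2)M$. A cross with $h\le\varepsilon$ lies within $2\varepsilon$ of $z$, because $|g|\le\Lambda h^2\le h$. Since $FF^{\mathsf T}=h^2A(x)$ and $\mathcal L\Phi(x)=0$, Taylor's formula gives $|[X]|\le CpMh^{5/2}$. The claim follows in both cases.

The initial score is at least $|\Phi(x_0)|$. Comparing the growth of the score with this upper bound completes the proof. ∎

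**9.** Finally, on $\mathcal C_p$ no deterministic algorithm converges uniformly faster than a geometric progression, and the ratio per value must tend to one as $p\to\infty$.

**Theorem 3.** *Let $p\ge3$. Suppose that a deterministic algorithm, using at most $k$ adaptively chosen exact values, finds a point within $\varepsilon$ of $\operatorname{supp}\mu$ for every $\Phi\in\mathcal C_p$. Then*

$$k\ge p\Bigl(\frac{\ln(1/\varepsilon)}{\ln(100p^3)}-2\Bigr).$$

*Proof.* Any $p$ points lie in a hyperplane, and values on a hyperplane do not determine the Laplacian. We use this to remove the charge near each successive group of $p$ queries without changing the answers.

Count the output as query number $k+1$, and add arbitrary queries to obtain $n=\lceil(k+1)/p\rceil$ groups of $p$. Put

$$r_j=(100p^3)^{-j-1},\qquad a_j=4^{p-2+j}.$$

We construct smooth potentials $\Phi_j$ with the following properties:

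- (a) $\|D^l\Phi_j\|\le a_j(4p^2/r_j)^l$ everywhere, for $0\le l\le p$.
- (b) $\Phi_j$ agrees with the answers to the first $jp$ queries and is harmonic in the open $r_j$-neighbourhood of these queries.

Let $\varphi_r$ be the convolution of $p$ uniform probability densities on the ball of radius $r/(2p)$ and one smooth probability density supported in the ball of radius $r/2$. It is supported in the ball of radius $r$. A directional derivative of each uniform factor has total variation at most $2p^2/r$. Hence the $l$-th directional derivatives of $\varphi_r$ have $L^1$ norm at most $(2p^2/r)^l$ for $l\le p$.

Take $\Phi_0=\max(|x|,1/4)^{2-p}*\varphi_{r_0}$. It is the potential of a probability measure in the ball of radius $1/4+r_0$, and it satisfies (a).

Given $\Phi_j$, answer the next $p$ queries with its values. Choose a hyperplane $V$ containing them, with unit normal $\nu$. Put $r=r_{j+1}$ and $\lambda=4p^2/r_j$, so that $\lambda r=1/(25p)$. Join two of these queries if their distance is at most $8r$, and call the connected components *clusters*. A cluster has diameter at most $8(p-1)r$.

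If $\Phi_j$ is harmonic in the $r$-neighbourhood of a cluster, that cluster needs no correction. Let $Z=\{y_0,\dots,y_m\}$ be any other cluster. By (b) and $8pr<r_j$, its distance from the first $jp$ queries exceeds $4r$. On $V$ consider the Kergin interpolation polynomial

$$Q(y)=\sum_{l=0}^m\int_{\Sigma_l}D^l\Phi_j(\theta_0y_0+\dots+\theta_ly_l)[y-y_0,\dots,y-y_{l-1}]\,d\theta,$$

where $\Sigma_l$ is the standard simplex, with volume $1/l!$. It satisfies $Q(y_i)=\Phi_j(y_i)$ for all $i$ $^{(15,16)}$.

If $y\in V$ is within $4r$ of $Z$, then $|y-y_i|\le8pr$ for all $i$. Termwise differentiation and (a) give

$$\|D^iQ(y)\|\le a_j\lambda^i\sum_{l\ge i}\frac{(8pr\lambda)^{l-i}}{(l-i)!}=a_j\lambda^ie^{8/25}.$$

The polynomial

$$U(y+t\nu)=\sum_{i\ge0}\frac{(-1)^it^{2i}}{(2i)!}\,\Delta_V^iQ(y)$$

is harmonic and equals $Q$ on $V$. Within $4r$ of $Z$ it satisfies

$$|U|\le a_je^{8/25}\cosh(4r\lambda\sqrt p)\le2a_j.$$

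By (10) and (a), we have $\|D^l(U-\Phi_j)\|\le3a_j(p^2/r)^l$ within $3r$ of $Z$, for $l\le p$.

Let $\chi$ be the convolution of $\varphi_r$ with the indicator function of the $2r$-neighbourhood of $Z$, and put $w_Z=\chi(U-\Phi_j)$. By Leibniz's rule,

$$\|D^lw_Z\|\le3a_j(3p^2/r)^l\qquad(l\le p).\tag{11}$$

Define $\Phi_{j+1}=\Phi_j+\sum_Zw_Z$. Each $w_Z$ is supported within $3r$ of $Z$. These supports are disjoint, and each avoids the $r$-neighbourhoods of the other clusters and of the earlier queries. In the $r$-neighbourhood of $Z$ we have $\Phi_{j+1}=U$. Thus (a) and (b) hold for $j+1$.

It remains to check that $\Phi_n\in\mathcal C_p$. Let $\omega$ be the volume of the unit ball. The function $w_Z$ is the potential of the density $-\Delta w_Z/(p(p-2)\omega)$, whose integral is zero. The supports of the corrections at stage $j$ have total volume at most $p\omega(3r)^p$. By (11), this stage increases the total variation by at most

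$$729\,a_jp^4(3r)^{p-2}=729\cdot4^jp^4(12r)^{p-2}\le8748\cdot4^jp^4r_{j+1}.$$

The sum over $j\ge0$ is less than $1$. Every corrected cluster is within $r$ of the previous support, so stage $j$ enlarges the support by at most $8pr_{j+1}$. The support therefore stays in the unit ball.

On $\Phi_n$ the algorithm receives exactly the answers given above. By (b), its output is at distance at least $r_n$ from the support. Hence $\varepsilon\ge(100p^3)^{-n-1}$, and the theorem follows from $n\le k/p+1$. ∎

## REFERENCES

1. I. M. Glazman, Relaxation on surfaces with saddle points, *Dokl. Akad. Nauk SSSR* (1965).
2. S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.*, **3**, 60 (1993).
3. A. Hollender, M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, *Proc. COLT* (2023).
4. Yu. Nesterov, B. T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.*, **108**, 177 (2006).
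5. A. Anandkumar, R. Ge, Efficient approaches for escaping higher order saddle points in non-convex optimization, *Proc. COLT* (2016).
6. A. Louis, S. S. Vempala, Accelerated Newton iteration: roots of black box polynomials and matrix eigenvalues, arXiv:1511.03186.
7. V. Y. Pan, New acceleration of nearly optimal univariate polynomial root-finders, arXiv:1805.12042.
8. A. El Badia, T. Ha-Duong, An inverse source problem in potential analysis, *Inverse Problems*, **16**, 651 (2000).
9. L. Baratchart, J. Leblond, J.-P. Marmorat, Inverse source problem in a 3D ball from best meromorphic approximation on 2D slices, *Electron. Trans. Numer. Anal.*, **25**, 41 (2006).
10. D. Kandaswamy, T. Blu, D. Van De Ville, Analytic sensing: noniterative retrieval of point sources from boundary measurements, *SIAM J. Sci. Comput.*, **31**, 3179 (2009).
11. Y. Xu, Z. Liu, M. Tegmark, T. Jaakkola, Poisson flow generative models, *Proc. NeurIPS* (2022).
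12. A. Brandt, Interior estimates for second-order elliptic differential (or finite-difference) equations via the maximum principle, *Israel J. Math.*, **7**, 95 (1969).
13. T. Lindvall, L. C. G. Rogers, Coupling of multidimensional diffusions by reflection, *Ann. Probab.*, **14**, 860 (1986).
14. D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
15. P. Kergin, A natural interpolation of $C^K$ functions, *J. Approx. Theory*, **29**, 278 (1980).
16. C. A. Micchelli, P. Milman, A formula for Kergin interpolation in $\mathbb R^k$, *J. Approx. Theory*, **29**, 294 (1980).
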